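# The Limits of Whiteout: Sharp Sample Complexity of Gaussian Adaptive Noise Injection in Sparse Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whiteout injects Gaussian noise whose variance $\sigma^2|w|^{-\gamma}+\lambda$ adapts to the weights, and a second-order expansion links it to the $l_{2-\gamma}$ bridge penalty. We determine how much of the statistical benefit of that penalty survives in logistic regression when the noise-marginalized loss is minimized exactly. We construct a correctly specified model with $p$ binary inputs, a constant number of them relevant, which the lasso learns from $O(\log p)$ cases. With $cp/\log p$ cases, every global minimizer has a misclassification rate close to $1/2$, with high probability. This holds simultaneously for all tuning parameters, and even for all Gaussian schemes in which the variance at each input is a common function of the size of its weight. If weight decay or a Euclidean norm constraint is added to whiteout, with $\gamma\in(0,2)$ fixed, the same failure occurs with $cp^{1-\gamma/2}/\log p$ cases. Whiteout attains both orders, so both bounds are sharp. A logarithmic sample size can be recovered with a variance that depends on all the weights, or with non-Gaussian noise.

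## I. Introduction

A main reason to use a sparsity penalty is that it tolerates very many irrelevant inputs. Whiteout, proposed by Li and Liu [1], is a family of noise injection regularization techniques (NIRTs) designed to obtain such penalties from Gaussian noise alone. It is justified in generalized linear models (GLMs) and applied to classification with small training sets. We ask how small the training set can be. This section reviews what is known and summarizes our answer.

### A. Existing work on NIRTs and sparsity

Bishop [2] and Wager et al. [3] derived $l_2$-type penalties by expanding the noise-perturbed loss to second order. Shakeout [4], whiteout [1] and bridgeout [5] let the noise depend on the weights, so that the expansion produces $l_1$ or bridge terms. For whiteout this is Theorem 1 of [1]. The expansion is exact in linear regression and approximate in logistic regression, and the consistency results of [1] keep the number of inputs fixed. LeJeune et al. [6] proved a general duality between adaptive dropout and sparsity penalties, which is again exact for linear regression.

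The expansion is known to be unreliable. Helmbold and Long [7] showed that the exact dropout penalty in logistic regression can be bounded and non-monotone, and they separated dropout from norm penalties at the population level. Schluter [8] pointed out that the underlying Taylor series can diverge. Wager et al. [9] related very heavy dropout to naive Bayes. These works concern noise that does not adapt to the weights.

The closest sample size bounds are due to Ng [10]. He showed that $l_1$-regularized logistic regression needs a sample size only logarithmic in the number $p$ of inputs, whereas rotation-invariant algorithms need order $p$ in the worst case. Ghosh et al. [11] recently proved lower bounds for rotation-invariant algorithms in sparse logistic models. Adaptive noise breaks rotation invariance, so these bounds do not apply to whiteout. We know of no earlier result that excludes a logarithmic sample size for it.

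### B. Our Contributions

The results concern minimizers of the exact noise-marginalized loss with binary inputs. Items 1–3 are for logistic regression.

1. We prove a lower bound of order $p/\log p$ for every Gaussian NIRT in which the variance at each input is a common function of the size of its weight. The function is arbitrary and may be chosen after seeing the data.
2. For each fixed $\gamma\in(0,2)$, we prove a lower bound of order $p^{1-\gamma/2}/\log p$ for whiteout combined with any nondecreasing penalty on the Euclidean norm. For the lasso-type noise this is $\sqrt p/\log p$.
3. We prove matching upper bounds. For every fixed $\gamma$, whiteout therefore needs polynomially more cases than the bridge penalty that it approximates.
4. We show that three assumptions behind the first bound are needed: dependence on a single weight, Gaussian noise, and a binary outcome.

Section II defines the setting. Sections III and IV give the lower and upper bounds, Section V examines the assumptions, and Section VI discusses the scope. The proofs are in the appendices.

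## II. Gaussian Adaptive Noise in Logistic Regression

### A. Local Gaussian NIRTs

Let $(x_i,y_i)\in\{\pm1\}^p\times\{\pm1\}$, $i=1,\dots,n$, be independent copies of $(x,y)$, with $p\ge2$. Write
$$z_i=y_ix_i,\qquad \bar z=n^{-1}\textstyle\sum_i z_i,\qquad \ell(m)=\log(1+e^{-m}).$$
As in the GLM analysis of [1], the linear predictor is $x^\top w$. Throughout, $Z$ is standard Gaussian.

**Definition 1 (Local Gaussian NIRT).** A *profile* is any even function $v:\mathbb R\to[0,\infty]$ with $v(0)=0$. The corresponding NIRT replaces $x_{ij}$ by $x_{ij}+e_{ij}$ (additive) or by $x_{ij}(1+e_{ij})$ (multiplicative), with independent $e_{ij}\sim N(0,v(w_j)/w_j^2)$. A zero weight contributes no noise.

Whiteout has the profile
$$v(t)=\sigma^2|t|^q+\lambda t^2,\qquad q=2-\gamma\in(0,2).\tag{1}$$

On binary inputs, both versions add a Gaussian variable of variance $V(w)=\sum_jv(w_j)$ to each margin $z_i^\top w$. The noise-marginalized perturbed empirical loss function (nm-pelf) of [1] is therefore exactly
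$$L(w)=\frac1n\sum_{i=1}^nG\big(z_i^\top w,V(w)\big),\qquad G(m,V)=\mathrm E\,\ell(m+\sqrt VZ),\tag{2}$$
with $G(m,\infty)=\infty$.

### B. Estimators and loss functions

**Definition 2 (Minimizers).** A *global minimizer* minimizes $L$ over $\mathbb R^p$. A *norm-restricted minimizer* is a vector $w$ with $L(w)\le L(w')$ whenever $\|w'\|_2\le\|w\|_2$.

The second notion includes the first. It also includes every minimizer under weight decay, a Euclidean (max-norm) constraint, or any other nondecreasing penalty on $\|w\|_2$.

The infimum of $L$ need not be attained, and [1] assumes a compact weight space. Minimization over a box $[-B,B]^p$ is covered by the first notion, because we may set $v=\infty$ outside $[-B,B]$.

The ideal loss is $\mathcal R(w)=\mathrm E\,\ell(yx^\top w)$, and $\mathcal R_n(w)$ is its empirical version. The misclassification rate $\mathrm{err}(w)$ is evaluated without injected noise, with ties broken by a fair coin. A distribution has *$s$ relevant inputs* if $(x_{s+1},\dots,x_p)$ is uniform and independent of $(x_1,\dots,x_s,y)$.

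## III. Lower Bounds on the Training Size

The idea is as follows. Suppose the largest weight has size $a$. Copying it, with suitable signs, onto all irrelevant inputs gives margins of order $ap/\sqrt n$ and noise variance at most $pv(a)$. This useless vector has a very small loss unless $v(a)/a^2$ is at least of order $p/(n\log p)$. If that ratio is large, the noise is heavy enough to make the loss nearly linear in the margins. The signs of the weights then follow the marginal correlations $\bar z_j$.

### A. The smoothed loss and the irrelevant inputs

In this subsection $c,C>0$ denote absolute constants. Put
$$F=-\partial_mG,\qquad f=\partial_m^2G,\qquad H=f/F,$$
$$\kappa(m,V)=\min\Big\{1,\frac{|m|+\sqrt V}{V}\Big\},\qquad I(m,V)=\min\Big\{m,\frac{m^2}V\Big\},$$
with $\kappa(m,0)=1$ and $I(m,0)=m$. The quantity $H/2$ is the amount of margin that compensates for a unit of variance.

**Lemma 1 (Gaussian-smoothed logistic loss).**

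a) We have $F,f>0$ and
$$dG=F\cdot\big(\tfrac12H\,dV-dm\big).\tag{3}$$
For fixed $V$, $H$ is nondecreasing in $m$, and $f$ is even and nonincreasing in $|m|$. Also
$$\ell(m)\le G(m,V)\le\min\{\ell(m)+V/8,\ \ell(m-V/2)\}.$$

b) $H\le\kappa$ everywhere, and $H\ge c\kappa$ when $m\ge-\sqrt V$.

c) $G(m,V)\ge c\sqrt Ve^{-m^2/V}$ for $V>0$. For $m\ge0$,
$$c(1+\sqrt V)e^{-2I(m,V)}\le G(m,V)\le(1+\sqrt V)e^{-I(m,V)/8}.$$

The proof is in Appendix A.

Call a vector $u$ *irrelevant* if $u_1=\dots=u_s=0$. Let $\varsigma$ be the irrelevant vector with $\varsigma_j=\operatorname{sign}\bar z_j$ for $j>s$, where $\operatorname{sign}0=1$. Set
$$r=p/n,\qquad D=\log p/\log n.$$

**Lemma 2 (Fitting with irrelevant inputs).** Suppose there are $s$ relevant inputs, $n\ge2$, and $p\ge\max\{2s,Cn\log p\}$. With probability at least $1-3/p$, both of the following hold.

a) $z_i^\top\varsigma\ge p/(4\sqrt n)$ for all $i$, and $\bar z^\top u\le2\sqrt r\,\|u\|_2$ for all irrelevant $u$.

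b) Every irrelevant $u$ has a signed permutation $u^\sharp$ such that, for all $V\ge0$,
$$\frac1n\sum_iG(z_i^\top u^\sharp,V)\le G\big(\bar z^\top u,\ V+CD\|u\|_2^2\big).$$

The proof is in Appendix B. Part b) says that Jensen's inequality can be nearly reversed by rearranging the weights. Since $V(u^\sharp)=V(u)$ for every profile, this lets us avoid any regularity assumption on $v$.

### B. Structure of the minimizers

**Theorem 1 (Minimizers are diffuse or follow the marginal correlations).** Fix $s\ge1$, $M\ge1$ and $\epsilon\in(0,1)$, and consider any distribution with $s$ relevant inputs. In each case below, with probability at least $1-3/p$, every vector $w$ described there satisfies
$$\|w\|_2>M\|w\|_\infty\qquad\text{or}\qquad w_j\bar z_j\ge0\ \text{ for all $j$ with }|\bar z_j|\ge\epsilon.\tag{4}$$

a) $2\le n\le c_0\,p/\log p$, and $w$ is a global minimizer for any profile $v$.

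b) $2\le n\le c_0\,p^{1-\gamma/2}/\log p$, and $w$ is a norm-restricted minimizer for whiteout with the given $\gamma\in(0,2)$ and any $\sigma^2,\lambda\ge0$.

The constant $c_0>0$ depends only on $s,M,\epsilon$ and, in case b), on $\gamma$.

The proof is in Appendix C. A single event serves for all profiles in a) and for all $(\sigma^2,\lambda)$ in b). The theorem therefore covers tuning by cross-validation, and even tuning with knowledge of the test error.

### C. A model on which both alternatives fail

**Definition 3 (Staircase model).** Let $s\ge3$ be odd and $0<\nu\le1/4$. Draw $J\in\{0,\dots,s\}$, giving probability $2/(s+2)$ to $s$ and $1/(s+2)$ to every other value. For $j\le s$, set $x_j=1$ if $j\le J$ and $x_j=-1$ otherwise. The other inputs are independent uniform signs. The outcome $y$ is
$$x_1-x_2+x_3-\dots+x_s=(-1)^{J+1},$$
with its sign flipped independently with probability $\nu$.

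This is a correctly specified logistic model with Bayes error $\nu$. Its coefficient vector is $\log\frac{1-\nu}\nu\cdot(1,-1,\dots,1,0,\dots,0)$.

**Theorem 2 (Failure of local Gaussian NIRTs).** In the staircase model, consider either case of Theorem 1, with $c_0>0$ depending only on $s$ and, in case b), on $\gamma$. With probability at least $1-3/p-s\exp\{-n/(32(s+2)^2)\}$, every $w$ described in that case has
$$\mathrm{err}(w)\ge\frac12-\frac3{2s+4}.$$

The proof is in Appendix D. By the choice of the constants $s$ and $\nu$, this error is arbitrarily close to $1/2$ while the Bayes error is arbitrarily close to $0$.

## IV. Matching Upper Bounds

The upper bounds need neither independent inputs nor a correct model.

**Theorem 3 (Training sizes that suffice).** Fix $s,B\ge1$, $\epsilon\in(0,1)$ and $\gamma\in(0,2)$. There are $\sigma^2>0$ and $C_0$, depending only on these, with the following property. Suppose $\|\mathrm E(yx)\|_2\le B$, and let $\theta$ have at most $s$ nonzero entries and $\|\theta\|_2\le B$. In each case below, minimizers $\hat w$ exist, and with probability at least $1-\epsilon$ they all satisfy
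$$\mathcal R(\hat w)\le\mathcal R(\theta)+\epsilon.\tag{5}$$

a) $\hat w$ minimizes the whiteout nm-pelf with $\lambda=\sigma^2$, and $n\ge C_0\,p/\log p$.

b) $\hat w$ minimizes the whiteout nm-pelf with $\lambda=0$, either over $\|w\|_2\le B$ or with the weight decay term $\sigma^2\|w\|_2^2$ added, and $n\ge C_0\,p^{1-\gamma/2}/\log p$.

c) $\hat w$ minimizes the explicit bridge criterion $\mathcal R_n(w)+\sigma^2\|w\|_q^q$, and $n\ge C_0\,p^{2(1-1/q)_+}\log p$.

The proof is in Appendix E. Part c) is standard (compare [10], [12]) and is included for comparison.

In the staircase model $\|\mathrm E(yx)\|_2\le\sqrt s$. With $\theta$ the true coefficient vector, Pinsker's inequality turns (5) into $\mathrm{err}(\hat w)\le\nu+\sqrt{2\epsilon}$. Theorems 2 and 3 thus give Table I.

| Estimator, optimally tuned | Training size |
|---|---|
| Best local Gaussian NIRT | $\Theta(p/\log p)$ |
| Whiteout, any fixed $\gamma$ | $\Theta(p/\log p)$ |
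| Whiteout with weight decay or max-norm, fixed $\gamma$ | $\Theta(p^{1-\gamma/2}/\log p)$ |
| Explicit $l_{2-\gamma}$ penalty, $\gamma<1$ | $O(p^{2(1-\gamma)/(2-\gamma)}\log p)$ |
| Explicit $l_{2-\gamma}$ penalty, $\gamma\ge1$ | $O(\log p)$ |

*Table I. Training size beyond which a fixed target error in $(\nu,\frac12-\frac3{2s+4})$ is reached with probability $0.9$ in the staircase model, as $p\to\infty$.*

Since $(q-2)^2>0$, we have $2(1-1/q)_+<q/2$ for all $q\in(0,2)$. Even with weight decay, whiteout thus falls short of its nominal penalty by a power of $p$. The table also shows that the $l_2$ component $\lambda$ of the noise cannot replace weight decay.

## V. Necessity of the Assumptions

**Theorem 4 (Three ways to recover the lasso's training size).** In each setting below, there are constants $\sigma\in(0,1]$ and $C_0$, independent of $n$ and $p$, with the following property. If $n\ge C_0\log p$, then with probability at least $1-\epsilon$ the nm-pelf has minimizers and all of them satisfy (5).

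a) *Nonlocal variance.* The data and $\theta$ are as in Theorem 3, and $e_{ij}\sim N(0,\sigma^2\|w\|_1/|w_j|)$.

b) *Non-Gaussian noise.* The data and $\theta$ are as in Theorem 3. The $e_{ij}$ are independent, take each of the values $\pm2p$ with probability $\sigma/(2p)$, and are zero otherwise.

c) *Non-binary outcome.* Whiteout has $\gamma=1$ and $\lambda=0$. Given $x\in\{\pm1\}^p$, the outcome has law $e^{\eta y-A(\eta)}P_0(dy)$, where $\eta=x^\top\theta$ and $\|\theta\|_1\le B$. The loss is $A(\eta)-y\eta$. Here $P_0$ is a probability measure on $\mathbb R$ with at least three support points, and $\mathrm E|A(\eta+\tau Z)|<\infty$ for all $\eta,\tau$.

The proof is in Appendix F. The variance in a) is suggested by the familiar reweighted least squares representation of $\|w\|_1^2$, an instance of the "$\eta$-trick" discussed in [6].

Part c) includes linear, Poisson, and binomial regression with at least two trials. Among the one-parameter families with this finiteness property, only the two-point family, which is logistic regression, exhibits the failure in Theorem 2.

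## VI. Discussion

The second-order link between whiteout and the bridge penalty cannot be strengthened to a comparable sample size guarantee for minimizers in logistic regression. No other local variance function helps: the choice $\lambda=\sigma^2$ suggested in [1] already attains the best order, $p/\log p$.

Our lower bounds concern the minimizers in Definition 2, after the noise has been averaged out. They do not cover other local minima or early stopping, so they do not contradict the experiments in [1]. For example, confining the search to $V(w)\le1$ restores the bound of Theorem 3c) by the same proof, but that restriction is itself an explicit bridge constraint.

The bound with weight decay keeps $\gamma$ fixed as $p$ grows. We have not treated hidden layers, Bernoulli noise, or the adaptive lasso and group lasso extensions of whiteout, whose variances use more than a single weight. It would be interesting to know from which initializations gradient descent reaches the poor minimizers found here.

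## Appendix A. Proof of Lemma 1

Write $\tau=\sqrt V$. Let $\Lambda$ be a standard logistic variable independent of $Z$, and put $N=\Lambda+\tau Z$. Since $\ell(m)=\mathrm E(\Lambda-m)_+$,
$$G(m,V)=\mathrm E(N-m)_+.\tag{6}$$
Hence $F=\Pr(N>m)$, and $f$ is the density of $N$. We suppress the argument $V$ where it is fixed.

Put $\psi(t)=\mathrm E(Z-t)_+$. For $t\ge0$, both $\psi(t)$ and $\Pr(Z>t)$ lie between $ce^{-t^2}$ and $e^{-t^2/2}$.

**a)** Eqn (3) is the heat equation $\partial_VG=f/2$. Convolutions and tail functions of log-concave densities are log-concave [13]. Together with the symmetry of $N$, this gives the monotonicity of $H$ and $f$.

Because $\ell''\le\min\{1/4,-\ell'\}$, we have $f\le1/4$ and $H\le1$. The first bound gives $0\le G-\ell\le V/8$. By the second, $G$ does not increase along the segment from $(m-V/2,0)$ to $(m,V)$.

**b)** For $V>0$, the function
$$f(x)e^{x^2/(2V)}=(2\pi V)^{-1/2}\,\mathrm E\big[e^{-\Lambda^2/(2V)}\cosh(x\Lambda/V)\big]$$
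is nondecreasing on $x\ge0$. The Gaussian Mills ratio at $t\ge0$ is at least $1/(t+1)$. So for $m\ge0$,
$$\frac1{H(m)}\ge\int_m^\infty e^{-(x^2-m^2)/(2V)}dx\ge\frac{V}{m+\tau}.$$
For $m<0$ use $H(m)\le H(0)$. With $H\le1$, this proves $H\le\kappa$.

For $m\ge-\tau$,
$$H(m)\ge H(-\tau)\ge f(\tau)\ge\frac{\Pr(\tau\le N\le2\tau+1)}{1+\tau}\ge\frac c{1+\tau}.$$
The last step uses the event $\{1\le Z\le2,\ 0\le\Lambda\le1\}$. If $|m|\le23(1+\tau)$, then $\kappa\le C/(1+\tau)$, and the lower bound follows.

Otherwise $m>23(1+\tau)$, so $I=I(m,V)\ge23$. Also
$$F(m)\le\Pr(\Lambda>m/2)+\Pr(\tau Z>m/2)\le2e^{-I/8}.$$
Therefore
$$mH(m)\ge\int_0^mH=\log\frac{F(0)}{F(m)}\ge\frac I8-\log4\ge\frac I{16},$$
which gives $H\ge\kappa/32$.

**c)** Jensen's inequality in (6) gives $G\ge\tau\psi(m/\tau)\ge c\tau e^{-m^2/V}$.

Now let $m\ge0$. This bound gives the required lower bound when $m<V$ and $V>1$. If $m<V\le1$, use $G\ge\ell(1)$. If $m\ge V$, use $G\ge\ell(m)\ge e^{-m}\log2$ and $1+\tau\le2e^m$. Finally,
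$$G\le\mathrm E(\Lambda-m/2)_++\mathrm E(\tau Z-m/2)_+\le(1+\tau)e^{-I/8}.\qquad\square$$

## Appendix B. Proof of Lemma 2

The $z_{ij}$ with $j>s$ are independent uniform signs.

**a)** By exchangeability, Hölder's inequality and $\mathrm E\bar z_j^4\le3/n^2$,
$$\mathrm E(z_{ij}\varsigma_j)=\mathrm E|\bar z_j|\ge(3n)^{-1/2}.$$
For fixed $i$, $z_i^\top\varsigma$ is thus a sum of at most $p$ independent signs with total mean at least $p/\sqrt{12n}$. By Hoeffding's inequality, the first assertion fails with probability at most $ne^{-cp/n}\le1/p$.

Since $\sqrt n\,\bar z_j$ is sub-Gaussian with parameter 1, $\mathrm Ee^{n\bar z_j^2/4}\le\sqrt2$. Hence
$$\Pr\Big(\sum_{j>s}\bar z_j^2>4r\Big)\le2^{p/2}e^{-p}\le1/p.$$
The Cauchy–Schwarz inequality gives the second assertion.

**b)** Condition on the means of the irrelevant columns, and renumber these columns $1,\dots,p-s$ in decreasing order of $|\bar z_j|$. Assume $u\ne0$. Let $u_1^*\ge u_2^*\ge\cdots$ be the sorted values of $|u_j|$, and put $u^\sharp_j=\varsigma_ju_j^*$. The rearrangement inequality gives $\bar z^\top u^\sharp\ge\bar z^\top u$. It remains to control the centered margins
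$$t_i=(z_i-\bar z)^\top u^\sharp$$
uniformly in $u$.

Fix a set $T$ of $k\ge1$ cases and a sign $\pm$, and let
$$\xi_j=\pm k^{-1/2}\varsigma_j\sum_{i\in T}(z_{ij}-\bar z_j).$$
These variables are conditionally independent. Sampling without replacement has a moment generating function no larger than sampling with replacement [14, Theorem 4]. So $\mathrm Ee^{t\xi_j}\le e^{t^2/2}$.

Split the indices into the dyadic blocks $[2^l,2^{l+1})$. Let $W_l$ be $2^{-l/2}$ times the largest partial sum of the $\xi_j$ in block $l$, the empty sum included. The $W_l$ are independent. Doob's inequality gives $\Pr(W_l>t)\le e^{-t^2/2}$, so $\mathrm Ee^{W_l^2/4}\le2$. As there are at most $\log_2(2p)$ blocks,
$$\mathrm E\exp\Big(\sum_lW_l^2/4\Big)\le2p.$$
By Markov's inequality and a union bound, with probability at least $1-1/p$, for all $T$ and both signs,
$$\sum_lW_l^2\le4\log\Big(4p^2n\binom nk\Big)\le4\big(4\log p+k\log(en/k)\big)\le20Dk\log(en/k).$$
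The last step uses $k\log(en/k)\ge\log n$. This event does not involve $u$.

Summation by parts within each block, and the bound $\sum_l2^l(u^*_{2^l})^2\le2\|u\|_2^2$, give
$$\sum_ju_j^*\xi_j\le\sum_l2^{l/2}u^*_{2^l}W_l\le\|u\|_2\Big(2\sum_lW_l^2\Big)^{1/2}.$$
With $\beta=\sqrt{40D}\,\|u\|_2$, we conclude that
$$\Big|\frac1k\sum_{i\in T}t_i\Big|\le\beta\sqrt{\log(en/k)}\qquad\text{for all }T.$$

Let $X=t_i/\beta$ for a uniformly random index $i$, so that $\mathrm EX=0$. Taking $T=\{i:\pm t_i>\beta x\}$ shows that $\Pr(\pm X>x)\le e^{1-x^2}$ for $x\ge0$. For a large absolute constant $C'$ and all $x\ge0$, it follows that
$$\mathrm E(\pm X-x)_+\le3e^{-x^2}\le C'\psi(x/C')=\mathrm E(C'Z-x)_+.$$
The outer inequality extends to $x<0$, because $\mathrm E(Y-x)_+=|x|+\mathrm E(-Y-|x|)_+$ for any centered $Y$. Applying it conditionally on $N$ in (6) yields
$$\frac1n\sum_iG(\bar z^\top u^\sharp+t_i,V)\le G(\bar z^\top u^\sharp,V+C'^2\beta^2).$$
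Since $G$ decreases in $m$, this proves b). $\square$

## Appendix C. Proof of Theorem 1

Let $d=p$ in case a) and $d=p^{q/2}$ in case b), and put
$$\omega=\frac d{nD\log p}.$$
Choosing $c_0$ small makes $p$ and $\omega$ as large as we wish. Indeed, $n\ge2$ forces $p$ to be large. If $n\ge\sqrt d$, then $D\le2\log p/\log d$ is bounded, and $\omega\ge1/(c_0D)$. If $n<\sqrt d$, then $\omega\ge\sqrt d\,\log2/\log^2p$. Consequently $r\ge d/n\ge\omega\log p$ is large as well.

We work on the event of Lemma 2. The rest of the proof is deterministic.

Let $w$ be a minimizer as in the theorem, and write
$$a=\|w\|_\infty,\qquad m_i=z_i^\top w,\qquad \bar m=\bar z^\top w,\qquad V=V(w).$$
We may assume $a>0$ and $\|w\|_2\le Ma$, since otherwise (4) holds. By Jensen's inequality,
$$\ell(\bar m)\le G(\bar m,V)\le L(w)\le L(0)=\log2.$$
Hence $\bar m\ge0$ and $v(a)\le V<\infty$.

Form an irrelevant vector $u$ from $w$ by setting to zero the first $s$ coordinates and one coordinate of size $a$, which may be among them. With $b=(s+1)a$,
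$$|z_i^\top u-m_i|\le b,\qquad V(u)\le V-v(a),\qquad\|u\|_2^2\le\|w\|_2^2-a^2.\tag{7}$$
Lemma 2a) then gives
$$\bar m\le b+2M\sqrt r\,a\le3M\sqrt r\,a.\tag{8}$$

Part 1 chooses $K=K(s,M,\epsilon)$ so that $v(a)\ge KDa^2$ implies the second alternative in (4). Part 2 shows that $v(a)<KDa^2$ is impossible once $c_0$ is small.

### Part 1: heavy noise forces the marginal signs

Assume $v(a)\ge KDa^2$, with $K$ large.

*Step 1: $H(\bar m,V)$ is small.* The vector $u^\sharp$ is an admissible competitor in both cases. By Lemma 2b) and (7),
$$G(\bar m,V)\le L(w)\le L(u^\sharp)\le G\big(\bar m-b,\ V-v(a)/2\big).\tag{9}$$
By (3) and the mean value theorem, some point $(m',V')$ on the segment joining the two arguments in (9) has
$$H(m',V')\le4b/v(a).$$
At this point $V/2\le V'\le V$ and $|m'-\bar m|\le b\le\sqrt{V'}$, provided $K\ge2(s+1)^2$. So $m'\ge-\sqrt{V'}$ and $\kappa(\bar m,V)\le3\kappa(m',V')$. By Lemma 1b), $h=H(\bar m,V)$ satisfies
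$$bh\le Cb^2/v(a)\le C(s+1)^2/K.\tag{10}$$

*Step 2: the slopes at the margins are nearly equal.* Keep $V$ fixed, and put $g=F(\bar m)$ and $\Delta(m)=|F(m)-g|$. For $m\le\bar m$ we have $f(m)\le hF(m)$. For $m\ge\bar m\ge0$ we have $f(m)\le f(\bar m)=hg$. On both sides of $\bar m$, therefore,
$$|\Delta'|\le h(g+\Delta).\tag{11}$$
In particular $\log(g+\Delta)$ is $h$-Lipschitz, and (9) gives
$$L(w)-G(\bar m,V)\le G(\bar m-b,V)-G(\bar m,V)\le bge^{bh}.$$

Let $\chi(x)=x-\log(1+x)$, which is convex and increasing on $x\ge0$. By (11), the derivative of $g\chi(\Delta/g)$ is at most $h\Delta$ in absolute value. Integrating from $\bar m$ to $m_i$,
$$g\,\chi\big(\Delta(m_i)/g\big)\le h\big\{G(m_i,V)-G(\bar m,V)+g(m_i-\bar m)\big\}.$$
Averaging over $i$ and using Jensen's inequality,
$$\chi\Big(\frac1{ng}\sum_i\Delta(m_i)\Big)\le bhe^{bh}.$$

By (10), we can fix $K$ so large that $n^{-1}\sum_i\Delta(m_i)\le\epsilon g/4$ and $e^{bh}\le1+\epsilon/4$. For any numbers $m_i'$ with $|m_i'-m_i|\le a$, the Lipschitz property then gives
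$$\frac1n\sum_i\Delta(m_i')\le g\big\{(1+\epsilon/4)^2-1\big\}<\epsilon g.\tag{12}$$

*Step 3: a weight of the wrong sign can be removed.* Suppose $w_j\bar z_j<0$ and $|\bar z_j|\ge\epsilon$. Let $w'$ be $w$ with $w_j$ set to zero, and let $m_i'=m_i-w_jz_{ij}$ be its margins. Neither the variance nor the Euclidean norm increases. By convexity and (12),
$$L(w)-L(w')\ge-\frac{w_j}n\sum_iF(m_i')z_{ij}\ge|w_j|\Big(\epsilon g-\frac1n\sum_i\Delta(m_i')\Big)>0.$$
This contradicts minimality, so (4) holds.

### Part 2: lighter noise is impossible

Assume $v(a)<KDa^2$. Then
$$Q:=\frac{d\,a^2}{n\,v(a)}>\frac\omega K\log p,\tag{13}$$
where $Q=\infty$ if $v(a)=0$.

*Step 1: a dense competitor.* Define $w^+$, $m_+$ and $V_+$ as follows.

| Case | $w^+$ | $m_+$ | $V_+$ |
|---|---|---|---|
| a) | $a\varsigma$ | $ap/(4\sqrt n)$ | $p\,v(a)$ |
| b) | $a\varsigma/\sqrt p$ | $a\sqrt r/4$ | $(p/d)\,v(a)$ |

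In both cases $V(w^+)\le V_+\le pV$, and all margins of $w^+$ are at least $m_+$ by Lemma 2a). In case b), $\|w^+\|_2\le a\le\|w\|_2$, so $w^+$ is admissible. Thus
$$L(w)\le G(m_+,V_+),\qquad m_+^2/V_+=Q/16.\tag{14}$$

*Step 2: $V_+\ge m_+/(3M^3)$.* Suppose not. In case a), Lemma 1a) and (8) give, for large $p$, the contradiction
$$L(w)\le\ell(m_+/2)<\ell(\bar m)\le L(w).$$

In case b), take $u'=u+w^+/(3M)$. By (7),
$$\|u'\|_2^2\le\|u\|_2^2+\tfrac23a^2+\tfrac19a^2\le\|w\|_2^2\le M^2a^2.$$
Hölder's inequality gives
$$V(u')\le\sigma^2p^{1-q/2}(Ma)^q+\lambda M^2a^2\le M^2V_+<m_+/(3M).$$
Since $r$ is large,
$$z_i^\top u'\ge m_i-b+m_+/(3M)\ge m_i+m_+/(6M).$$
By Lemma 1a), $G(z_i^\top u',V(u'))<\ell(m_i)$ for every $i$. So $L(u')<L(w)$, again a contradiction.

It follows that $v(a)>0$ and $I(m_+,V_+)\ge Q/(48M^3)$.

*Step 3: all margins of $w$ are large.* Let $m_*=\max\{0,\min_im_i\}$. By Lemma 1c) and (14),
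$$c(1+\sqrt V)e^{-2I(m_*,V)}\le G(m_*,V)\le nL(w)\le n\sqrt p\,(1+\sqrt V)e^{-Q/(384M^3)}.$$
For large $\omega$, (13) absorbs the factor $n\sqrt p/c$. So for some $c_1=c_1(M)>0$,
$$I(m_*,V)\ge c_1Q.\tag{15}$$
In particular $m_*=\min_im_i>0$, and
$$m_*^2\ge c_1QV\ge c_1(d/n)a^2.$$
Thus $m_*/\sqrt V$ and $m_*/b$ are as large as we wish.

*Step 4, case a): $u$ is better than $w$.* By (8) and (15),
$$\min\Big\{1,\frac{m_*}V\Big\}=\frac{I(m_*,V)}{m_*}\ge\frac{c_1\sqrt r}{3M}\cdot\frac a{v(a)}.$$
On the segment from $(m_i,V)$ to $(m_i-b,V-v(a))$, the first coordinate is at least $m_*/2$ and the second is at most $V$. For large $r$, Lemma 1b) therefore gives $H>2b/v(a)$ along the whole segment. By (3), $G$ strictly decreases along it. With (7), this gives $L(u)<L(w)$, a contradiction.

*Step 4, case b): a multiple of $u$ is better than $w$.* Let $t_0=1+1/(3M^2)$ and $w'=t_0u$. By (7), $\|w'\|_2^2\le\|u\|_2^2+a^2\le\|w\|_2^2$. Hence $w'$ is admissible, and
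$$V(w')\le t_0^q\sigma^2\|u\|_q^q+\lambda\|w\|_2^2\le t_0^qV.$$
Put $\alpha=(2+q)/4$, so that $q/2<\alpha<1$. Since $m_*/b$ is large,
$$z_i^\top w'\ge t_0(m_i-b)\ge t_0^\alpha m_i.$$

Follow the path $(m(t),V(t))=(t^\alpha m_i,t^qV)$ for $1\le t\le t_0$. By (3) and $H\le\kappa$,
$$t\,\frac{dG}{dt}\le F\cdot\Big\{\frac q2\big(m(t)+\sqrt{V(t)}\big)-\alpha\,m(t)\Big\}<0,$$
because $m(t)/\sqrt{V(t)}\ge m_*/\sqrt V$ is large. Thus $L(w')<L(w)$, a contradiction. $\square$

## Appendix D. Proof of Theorem 2

Let $y^0=(-1)^{J+1}$ be the unflipped outcome. Direct summation shows that $\mathrm E(y^0x_j)$ equals $3/(s+2)$ for odd $j\le s$ and $1/(s+2)$ for even $j\le s$. Hence $\mathrm E(yx_j)\ge2\epsilon$ for all $j\le s$, where $\epsilon=1/(4(s+2))$.

By Hoeffding's inequality, $\bar z_j\ge\epsilon$ for all $j\le s$, except with probability $se^{-n\epsilon^2/2}$. Apply Theorem 1 with this $\epsilon$ and a large $M=M(s)$.

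Let $\mathrm{err}^0$ be the misclassification rate against $y^0$. Since $\frac12-\mathrm{err}=(1-2\nu)(\frac12-\mathrm{err}^0)$, it suffices to bound $\mathrm{err}^0$ under each alternative in (4).

*First alternative.* Let $a=\|w\|_\infty$ and $U=y^0\sum_{j>s}w_jx_j$. This is a sum of independent symmetric terms bounded by $a$, with variance at least $(M^2-s)a^2$. The relevant inputs contribute at most $sa$ to the margin. By the Berry–Esseen theorem,
$$\mathrm{err}^0(w)\ge\Pr(U<-sa)\ge\frac12-\frac{C(s+1)}{\sqrt{M^2-s}}.$$
For large $M$ this is at least $\frac12-\frac3{2s+4}$.

*Second alternative.* Here $w_1,\dots,w_s\ge0$. The probability $\pi_k$ of predicting $+1$ given $J=k$ is therefore nondecreasing in $k$. For each $k=2,4,\dots,s-1$, the conditional errors at $J=k-1$ and $J=k$ add up to $1-\pi_{k-1}+\pi_k\ge1$. Hence
$$\mathrm{err}^0(w)\ge\frac{s-1}{2(s+2)}=\frac12-\frac3{2s+4}.\qquad\square$$

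## Appendix E. Proof of Theorem 3

*Reduction to an $l_1$ bound.* Each criterion is continuous, is at least $\mathcal R_n$, and equals $\log2$ at zero. By Lemma 1a), we can fix $\sigma^2$ so small that its value at $\theta$ is at most $\mathcal R_n(\theta)+\epsilon/2$. Then $\mathcal R_n(\hat w)\le\mathcal R_n(\theta)+\epsilon/2$.

Symmetrization and contraction give the standard bound (see [12])
$$\mathrm E\sup_{\|w\|_1\le\rho}|\mathcal R_n(w)-\mathcal R(w)|\le C\rho\sqrt{\log p/n}.\tag{16}$$
By Markov's inequality, it suffices to find a deterministic $\rho\ge\|\theta\|_1$ with two properties:

- all minimizers satisfy $\|\hat w\|_1\le\rho$ with probability at least $1-\epsilon/2$;
- $\rho^2\log p/n\le c\epsilon^4$.

Below, $C_1,C_2,C_3$ depend only on $s,B,\epsilon,\gamma$. We use the inequality $\|w\|_1\le p^{(1-1/q)_+}\|w\|_q$.

*Case c).* The criterion is coercive, and $\sigma^2\|\hat w\|_q^q\le\log2$. So $\rho=C_1p^{(1-1/q)_+}$ works.

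*Cases a) and b).* For $w\ne0$, Jensen's inequality and Lemma 1c) give
$$L(w)\ge c\sqrt{V(w)}\,\exp\{-(\bar z^\top w)^2/V(w)\}.\tag{17}$$
In case a), $(\bar z^\top w)^2/V(w)\le\|\bar z\|_2^2/\lambda$, so $L$ is coercive and minimizers exist. Existence is clear in case b).

Let $d=p$ in case a) and $d=p^{q/2}$ in case b), and let $V=V(\hat w)$. We claim that, with probability at least $1-\epsilon/2$,
$$(\bar z^\top\hat w)^2/V\le C_1(1+d/n)\qquad\text{whenever }V\ge1.\tag{18}$$
In case a), this follows from $\mathrm E\|\bar z\|_2^2\le B^2+p/n$ and Markov's inequality.

In case b), $\|\hat w\|_2\le B'=\max\{B,1/\sigma\}$. With $\xi=\bar z-\mathrm E\bar z$, Hölder's inequality gives
$$|\bar z^\top\hat w|\le BB'+\|\xi\|_{4/q}\,\|\hat w\|_q^{q/2}\,\|\hat w\|_2^{1-q/2}\le BB'+\|\xi\|_{4/q}\frac{\sqrt V}\sigma B'^{\,1-q/2}.$$
Hoeffding's inequality gives $\mathrm E\|\xi\|_{4/q}^{4/q}\le C_q\,pn^{-2/q}$. By Markov's inequality, $\|\xi\|_{4/q}^2$ is at most a constant times $p^{q/2}/n$ with the required probability. This proves (18).

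Since $L(\hat w)\le\log2$ and $d/n\le(\log p)/C_0$, Eqns (17) and (18) yield
$$\sigma^2\|\hat w\|_q^q\le V\le C_2\,p^{2C_1/C_0}.$$
Let $\zeta=q/4-(1-1/q)_+>0$. For large $C_0$ we may take $\rho=C_3\,p^{q/4-\zeta/2}$. In both cases $n\ge C_0p^{q/2}/\log p$, so
$$\frac{\rho^2\log p}n\le\frac{C_3^2\,p^{-\zeta}\log^2p}{C_0}.$$
This is small, uniformly in $p\ge2$, when $C_0$ is large. $\square$

## Appendix F. Proof of Theorem 4

We use the reduction in Appendix E, now with a constant radius $\rho$. In each case $L\ge\mathcal R_n$ by Jensen's inequality. The lower bounds on $L$ below also show that minimizers exist.

**a)** Eqn (2) holds with $V(w)=\sigma^2\|w\|_1^2$. So $L(\theta)\le\mathcal R_n(\theta)+\epsilon/2$ for small $\sigma$. Since $|\bar z^\top w|\le\|w\|_1$, Eqn (17) gives
$$L(w)\ge c\sigma e^{-1/\sigma^2}\|w\|_1.$$
As $L(\hat w)\le\log2$, the norm $\|\hat w\|_1$ is bounded by a constant.

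**b)** Since $\ell$ is 1-Lipschitz and $\mathrm E|e_{ij}|=2\sigma$, we have $L(\theta)\le\mathcal R_n(\theta)+2\sigma\|\theta\|_1$.

Consider the event that input $j$ is the only perturbed input of a given case, with the sign that lowers the margin. It has probability
$$\frac\sigma{2p}(1-\sigma/p)^{p-1}\ge\frac\sigma{2ep},$$
and on it the loss is at least $(2p|w_j|-\|w\|_1)_+$. These events are disjoint, so
$$L(w)\ge\frac\sigma{2ep}\sum_j\big(2p|w_j|-\|w\|_1\big)_+\ge\frac\sigma{2e}\|w\|_1.$$
Again $\|\hat w\|_1$ is bounded by a constant.

**c)** Constants may now depend on $P_0$, $B$ and $\epsilon$. We have $V(w)=\sigma^2\|w\|_1$, $L(0)=0$, and
$$L(w)=\frac1n\sum_i\Big\{\mathrm EA\big(x_i^\top w+\sqrt{V(w)}Z\big)-y_ix_i^\top w\Big\}.$$
For $\sigma\sqrt B\le1$, convexity gives
$$L(\theta)-\mathcal R_n(\theta)\le\sigma\sqrt B\,\sup_{|\eta|\le B}\{\mathrm EA(\eta+Z)-A(\eta)\}.$$
This is at most $\epsilon/2$ for small $\sigma$.

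Each summand of $L$ is at least $-A^*(y_i)$, where $A^*(y)=\sup_\eta\{y\eta-A(\eta)\}\ge0$. The Chernoff bound gives $P_0(A^*(y)>t)\le2e^{-t}$. The densities $e^{\eta y-A(\eta)}$ with $|\eta|\le B$ are bounded in $L^2(P_0)$. Hence $\mathrm EA^*(y)\le C$ by the Cauchy–Schwarz inequality.

As $P_0$ has three support points, there is a compact interval $\mathcal I$ of positive mass with positive mass on each side of it. For $y\in\mathcal I$,
$$A(\eta)-y\eta\ge c|\eta|-C\qquad\text{for all }\eta.$$
So a summand with $y_i\in\mathcal I$ is at least $c\sqrt{V(w)}-C$. Moreover $\Pr(y\in\mathcal I\mid x)\ge c$.

By Hoeffding's and Markov's inequalities, with probability at least $1-\epsilon/2$, a fixed positive fraction of the $y_i$ lie in $\mathcal I$ and $n^{-1}\sum_iA^*(y_i)\le C$. On this event $L(w)\ge c\sqrt{V(w)}-C$ for all $w$. Thus $\|\hat w\|_1\le\rho$ for a constant $\rho$.

Finally, $A$ is Lipschitz on $[-\rho,\rho]$, and symmetrization gives
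$$\mathrm E\Big\|\frac1n\sum_iy_ix_i-\mathrm E(yx)\Big\|_\infty\le C\sqrt{\mathrm E(y^2)\log p/n}.$$
So (16) holds for this loss with a constant depending on $P_0$, $B$ and $\rho$, which completes the proof. $\square$
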